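\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
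\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Span}[1]{\operatorname{span}\{#1\}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Deflation in the randomized Krylov-Schur method\\ without an embedding assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known backward error bound for deflation in the randomized Krylov-Schur (rKS) eigensolver assumes that the sketch embeds the current search space. After a restart this space depends on the sketch, so the theory of oblivious embeddings does not justify the assumption. We remove it for a Gaussian sketch with $d$ rows that is drawn once. Suppose that the Krylov dimension $m$ and the number of cycles $\tau$ satisfy $m+2\tau\le(1-\gamma)d$. With probability at least $1-e^{-d}$, locking $q$ Schur vectors at tolerance $\eta$ has backward error at most $C_\gamma^{1+N/d}\sqrt q\,\eta$, where $N$ is the number of matrix-vector products. This holds for every matrix, and $N$ can be of order $d^2$. We prove that exponential dependence on $N/d$ is necessary, even for symmetric positive definite matrices. One Euclidean norm per cycle reduces it to a square root.
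\end{abstract}

\section{Introduction}
We consider the computation of a few eigenpairs $Ax=\lambda x$ of a large matrix $A\in\R^{n\times n}$. The standard methods project $A$ on a Krylov subspace
\[
\K_m(A,v)\coloneqq\Span{v,Av,\dots,A^{m-1}v}
\]
of dimension $m=k+p$, keep $k$ directions, and restart. This is the scheme of implicitly restarted Arnoldi \cite{Sor92} and of Krylov-Schur \cite{Ste02}. Schur vectors with small residuals are deflated, or locked, by treating these residuals as zero \cite{LS96,Ste02}. The justification is a backward error bound, which says that the locked vectors are exact for a nearby matrix.

Sketching lowers the cost of orthogonalization by taking inner products after multiplication by a random matrix $\Om\in\R^{d\times n}$ \cite{BG22,NT24}. De Damas and Grigori combined it with restarting in \cite{dDG24} and in the randomized Krylov-Schur (rKS) method \cite{dDG25}. Their deflation theorem \cite[Theorem 4.2]{dDG25} concerns one step that locks $q$ vectors at tolerance $\eta$. If $\Om$ is an $\eps$-embedding for the search space, this step replaces $A$ by $A+E$, where the restriction of $E$ to the retained space $\K$ satisfies
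\begin{equation}\label{eq:old}
\norm{E_{|\K}}_F\le\sqrt{\frac{1+\eps}{1-\eps}}\,\sqrt q\,\eta .
\end{equation}
From the second cycle on, however, the search space is a function of $\Om$. Grigori, Park and Simunec point out that the embedding property is then an unproved assumption \cite[Section 2.2]{GPS26}. They adopt it for randomized Jacobi-Davidson, as do the authors of \cite{GPB26} for block Davidson. The analysis of sketched Ritz values in \cite{ZT26} takes the subspace independent of the sketch. The method of \cite{GKSS26} avoids the dependence by solving a Euclidean least-squares problem in each cycle, which restores the subspaces of deterministic Krylov-Schur.

Linear sketches can in general be defeated by adaptive inputs \cite{HW13,ACS25}, although a Gaussian sketch withstands a number of adaptive products $\Om x$ proportional to $d$ \cite[Section 5.1]{WZ26}. For rKS itself, the only unconditional argument we know is to embed the whole space $\K_{N+1}(A,v)$, where $N$ counts the products with $A$ over all cycles. This requires $d>N$. For the choice $d=2m$ and $m=2k$ made in \cite{dDG25}, it covers two cycles.

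We determine the worst-case backward error of the unmodified method beyond this range. For a Gaussian sketch and $\tau$ cycles with $m+2\tau\le(1-\gamma)d$, Theorem~\ref{th:main} gives, with high probability,
\begin{equation}\label{eq:new}
\norm{E}_F\le C_\gamma^{\,1+N/d}\,\sqrt q\,\eta .
\end{equation}
No embedding property is assumed, the norm is taken on all of $\R^n$, and $E$ accounts for every locking step of the run. For $d=2m$ the result covers $m/4$ cycles with an absolute constant. Theorem~\ref{th:lower} shows that the factor in \eqref{eq:new} cannot be smaller than $\frac15e^{N/(8d)}$ when $p\ge2$ and $\tau$ is even. Thus the exponential rate is optimal up to a constant in the exponent, and the hypothesis behind \eqref{eq:old} can fail with probability close to one.

The upper bound rests on the observation that a cycle passes little information about $\Om$ to the next one. Although it sketches $p$ new vectors, its outcome is determined by two sketched least-squares problems. We condition on their solutions. For plain matrix-vector queries, such conditioning is a known technique in query complexity \cite{BHSW20}. For least-squares problems it produces an additional determinant, as in the Kac-Rice formula \cite{AW09}, and we show that this weight is harmless.

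Section~\ref{sec:prelim} collects notation and standard tools. Section~\ref{sec:sketch} bounds the distortion of the search spaces, and Section~\ref{sec:deflation} derives the backward error of deflation. The matching example is constructed in Section~\ref{sec:lower}.

\subsection{Preliminaries}\label{sec:prelim}
Arithmetic is exact throughout. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $P_\X$ for the orthogonal projector on a subspace $\X$. Vectors are \emph{sketch-orthogonal} or \emph{sketch-orthonormal} if their images under $\Om$ are orthogonal or orthonormal.

\begin{definition}
The matrix $\Om\in\R^{d\times n}$ is an \emph{$\eps$-embedding} for $\X$ if $(1-\eps)\norm x^2\le\norm{\Om x}^2\le(1+\eps)\norm x^2$ on $\X$. It is a \emph{Gaussian sketch} if its entries are independent $\mathcal N(0,1/d)$ variables.
\end{definition}

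The matrix $A$ and the starting vector $v\neq0$ are fixed before $\Om$ is drawn. We use the following facts.
\begin{itemize}
\item \emph{Nets} \cite[Chapter 4]{Ver18}. The unit sphere of a $D$-dimensional space has a $\theta$-net with at most $(1+2/\theta)^D$ points. The norm of a linear map is at most twice its maximum on a $\frac12$-net.
\item \emph{Chi-square moments.} We have $\E e^{s\chi^2_D}=(1-2s)^{-D/2}$ for $s<1/2$, and $\E[1/\chi^2_D]=1/(D-2)$ for $D>2$.
\item \emph{Mehler's formula.} The orthonormal Hermite polynomials $h_\alpha$ for the standard Gaussian measure on $\R^D$ satisfy
\begin{equation}\label{eq:mehler}
\sum_\alpha s^{|\alpha|}h_\alpha(c)^2=(1-s^2)^{-D/2}\exp\Big(\frac{s\norm c^2}{1+s}\Big),\qquad 0<s<1.
\end{equation}
\item \emph{The coarea formula} \cite[Section 3.2]{Fed69}. Let $F$ be a smooth submersion from an open subset of a Euclidean space to $\R^h$, and put $JF=\det(DF\,DF^T)^{1/2}$. If $G$ has density $f$, its conditional law given $F(G)$ is proportional to $f/JF$ times the surface measure on the level set. Moreover, the surface measure on $\{F=0\}$ divided by $JF$ is the vague limit, as $\theta\to0$, of Lebesgue measure on $\{\norm F\le\theta\}$ divided by the volume of a ball of radius $\theta$ in $\R^h$.
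\end{itemize}

\section{Following one sketch through the restarts}\label{sec:sketch}
We first recall rKS with locking and state a bound on the distortion of its search spaces. The proof uses the conditional law of a Gaussian sketch after adaptively chosen least-squares problems.

\subsection{The randomized Krylov-Schur method with locking}
The method of \cite{dDG25} maintains a sketch-orthonormal basis $(U\;u)$, a Rayleigh quotient and a vector $b$ of residual coefficients. It starts with $U$ empty, $u_0=v/\norm{\Om v}$ and $k_0=q_0=0$. Let $k,p\ge1$ and $m=k+p$. Cycle $t\ge1$ has three steps.
\begin{enumerate}
\item \emph{Expansion.} Multiply the last basis vector by $A$, sketch-orthonormalize the product against all basis vectors, and append it. Repeat until there are $m+1$ vectors. Their span is the \emph{search space} $\W_t$, and the last of them is $u_t$.
\item \emph{Contraction.} Bring the unlocked part of the $m\times m$ Rayleigh quotient to ordered real Schur form. Keep the leading $k_t$ basis vectors as $U$ and the leading block as $T$, where $k\le k_t<m$. Keep $u_t$ as the last vector.
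\item \emph{Locking.} Choose $q_t$ with $q_{t-1}\le q_t\le k_t$, and set the entries $q_{t-1}+1,\dots,q_t$ of $b$ to zero. The first $q_t$ columns of $U$ are never changed again.
\end{enumerate}
Neither $k_t$ nor $q_t$ may split a $2\times2$ block. A run ends if an expansion cannot produce $m+1$ vectors, and our statements concern the completed cycles.

The number $k_t$ and the order of the Ritz values may be any measurable function of the Ritz values, as in sorting by modulus or by real part. If the unlocked Ritz values are distinct, the order determines the spans of the leading Schur vectors. Otherwise we require these spans to be a measurable function of the projected operator and the locked subspace, so that they do not depend on the basis. The choice of $q_t$ may depend on $\Om$ in any way.

Let $c_t$ be the vector of entries discarded in cycle $t$, let $U^{(t)}$ hold the columns locked in that cycle, and put $w_t=U^{(t)}c_t$. If nothing is locked, $w_t=0$. Define
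\begin{equation}\label{eq:At}
A_t\coloneqq A-\sum_{i\le t}u_i(\Om w_i)^T\Om,\qquad
\beta_t\coloneqq\Big(\sum_{i\le t}\norm{c_i}^2\Big)^{1/2}.
\end{equation}
Locking \emph{at tolerance $\eta$} means that every discarded entry has modulus at most $\eta$. It gives $\beta_t\le\sqrt{q_t}\,\eta$. At the end of cycle $t$,
\begin{equation}\label{eq:decomp}
A_tU=UT+u_t\,(0\;\;\tilde b^T),
\end{equation}
with $q_t$ leading zeros. Indeed, the expansion applies $A$ only to vectors that are sketch-orthogonal to $w_1,\dots,w_{t-1}$, and $A$ agrees with $A_{t-1}$ on such vectors. By induction, steps 1 and 2 therefore give an exact decomposition for $A_{t-1}$. Step 3 subtracts $u_t(0\;c_t^T\;0)=u_t(\Om w_t)^T\Om U$ from its right-hand side.

The first $\tau$ cycles use at most
\[
N\coloneqq k+\tau p
\]
products with $A$, so their search spaces lie in $\K_{N+1}(A,v)$. Once this space has dimension larger than $d$, it meets the kernel of $\Om$. The next theorem limits how fast rKS can approach that kernel.

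\begin{theorem}[Distortion of the search spaces]\label{th:distortion}
Let $\Om$ be a Gaussian sketch, $0<\gamma<1$ and $m+2\tau\le(1-\gamma)d$. With probability at least $1-e^{-d}$, we have $\norm{\Om x}\le16\sqrt{1+N/d}\,\norm x$ on $\K_{N+1}(A,v)$ and, for all locking decisions,
\begin{equation}\label{eq:distortion}
\norm x\le\exp\Big(\frac{25}\gamma+\frac{50N}{\gamma^2d}\Big)\norm{\Om x}
\qquad\text{for all }x\in\W_t\text{ and }t\le\tau .
\end{equation}
\end{theorem}

\subsection{The law of the sketch after adaptive least-squares problems}
\begin{definition}
A \emph{query} is a matrix $(Q\;a)$ with at most $m+1$ linearly independent columns in $\R^n$, where $a$ is the last column and $Q$ may be empty. Its \emph{answer} is the triple
\[
(z,\ \Om z,\ \Om^T\Om z),\qquad z=a-Q(\Om Q)^\dagger\Om a .
\]
In a sequence of queries, each query, or the decision to skip it, is a measurable function of the earlier answers.
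\end{definition}

Let $\F_i$ be the $\sigma$-field generated by the first $i$ answers. With $z_j=0$ for a skipped query, put
\[
\Z_i=\Span{z_1,\dots,z_i},\qquad \cS_i=\Om\Z_i,\qquad M_i=P_{\cS_i}\Om,\qquad G_i=\Om-M_i .
\]
The first three objects are $\F_i$-measurable, because the rows $(\Om z_j)^T\Om$ belong to the answers. The remainder $G_i$ vanishes on $\Z_i$, and we view it as a linear map from $\Z_i^\perp$ to $\cS_i^\perp$. The set $I_i=\{j\le i:z_j\notin\Z_{j-1}\}$ has $\dim\Z_i$ elements.

\begin{lemma}\label{lem:law}
Let $\Om$ be a Gaussian sketch and $i\le d-m$. Almost surely, $\Om$ is injective on $\Z_i$ and on the range of each of the first $i$ queries. Given $\F_i$, the map $G_i$ has a density proportional to
\begin{equation}\label{eq:law}
e^{-d\norm G_F^2/2}\prod_{j\in I_i}\det\big(Q_j^T(M_i+G)^T(M_i+G)Q_j\big),
\end{equation}
where an empty determinant equals $1$.
\end{lemma}
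\begin{proof}
The case $i=0$ is clear. Assume the statement for some $i<d-m$, condition on $\F_i$, and drop the index $i$. A skipped query changes nothing, so let $(Q\;a)$ be the next query. A bar denotes orthogonal projection on $\Z^\perp$. Note that $Gx=G\bar x$ and $\Om^T\Om=M^TM+G^TG$.

\emph{Step 1: reductions.} Let $\mathcal O$ be the open set of maps $G$ that are injective on $\Span{\bar Q,\bar a}$. It has full measure because $\dim\cS^\perp\ge m+1$. For $G\in\mathcal O$, the sketch is injective on $\Z+\Span{Q,a}$: if $\Om x=0$ there, then $Gx=0$, hence $x\in\Z$, hence $x=0$.

For $x\in\Z$ the vector $\Om^T\Om x=M^TMx$ is known. Sketch-orthogonalization against $\Span Q\cap\Z$ is therefore a linear map that does not depend on $G$. Apply it to $a$ and to a basis of a complement of $\Span Q\cap\Z$ in $\Span Q$. The resulting query has the same answer, and $\det(Q^T\Om^T\Om Q)$ changes by a positive factor independent of $G$. We may thus assume that $\bar Q$ has full column rank $h$.

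Suppose that some $z\in(a+\Span Q)\cap\Z$ satisfies $Q^TM^TMz=0$. Then this $z$ solves the least-squares problem for all $G\in\mathcal O$. The answer is known in advance, and \eqref{eq:law} is unchanged. If there is no such vector, then $z\notin\Z$ for all $G\in\mathcal O$, which we now assume.

\emph{Step 2: conditioning on $z$.} Write $z=a-Qg$. The function $g=g(G)$ is defined by the normal equations
\[
F_g(G)\coloneqq Q^T(M^TM+G^TG)(a-Qg)=0 .
\]
Differentiation gives $Dg=H^{-1}DF_g$, where $H=Q^T\Om^T\Om Q$. The adjoint of $DF_g$ maps $\alpha\in\R^h$ to $G(\bar z\bar x^T+\bar x\bar z^T)$, with $x=Q\alpha$. For $\alpha\ne0$ this is nonzero, since $\bar x\neq0$, $\bar z\ne0$ and $G\in\mathcal O$. Hence $g$ is a submersion and $Jg=JF_g/\det H$.

Let $f$ be the density \eqref{eq:law}. By the coarea formula, the law of $G$ given $g$ is proportional to
\begin{equation}\label{eq:giveng}
f(G)\det H(G)\;\lambda_g(dG),
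\end{equation}
where $\lambda_g$ is the surface measure on $\{F_g=0\}\cap\mathcal O$ divided by $JF_g$. If $h=0$, the same holds with $\lambda_g$ equal to Lebesgue measure.

\emph{Step 3: conditioning on the rest of the answer.} Fix $g$ and let $e=\bar z/\norm{\bar z}$. Decompose
\[
G=ye^T+\frac{y}{\norm y}\xi^T+G',\qquad y=Ge\neq0,\quad \xi\perp e,\quad G'e=0,\quad y^TG'=0 .
\]
Then $G'=G_{i+1}$ and $\norm G_F^2=\norm y^2+\norm\xi^2+\norm{G'}_F^2$. Express $G'$ in an orthonormal frame of $\cS^\perp\cap y^\perp$ that depends smoothly on $y$ locally. The coordinates $(y,\xi,G')$ preserve Lebesgue measure, because for fixed $y$ the map $(\xi,G')\mapsto G-ye^T$ is a linear isometry. Furthermore,
\[
Gz=\norm{\bar z}\,y,\qquad G^TGz=\norm{\bar z}\big(\norm y^2e+\norm y\,\xi\big).
\]
So, given $g$, knowing the answer is equivalent to knowing $(y,\xi)$, and $F_g$ is a function of $(y,\xi)$ alone.

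By its description as a vague limit, $\lambda_g$ is therefore the restriction to $\mathcal O$ of the product of a measure in $(y,\xi)$ and Lebesgue measure in $G'$. For each $(y,\xi)$ with $y\ne0$, almost every $G'$ gives a point of $\mathcal O$. By \eqref{eq:giveng}, the density of $G'$ given the answer is proportional to $f\det H$. This is \eqref{eq:law} for $i+1$.
\end{proof}

The product in \eqref{eq:law} can have degree of order $d^2$. Its degree in any single column of $G$ is at most $2i$, and this is enough for tail bounds.

\begin{lemma}\label{lem:tails}
In the setting of Lemma~\ref{lem:law}, let $x\in\Z_i^\perp$ be an $\F_i$-measurable unit vector, and let $d'=d-\dim\Z_i$. For all $\theta>0$,
\[
\Prob(\norm{G_ix}\ge\theta\mid\F_i)\le5^de^{-d\theta^2/8},\qquad
\Prob(\norm{G_ix}\le\theta\mid\F_i)\le4^d\theta^{d'} .
\]
\end{lemma}
\begin{proof}
Condition also on $G_i(I-xx^T)$, and put $c=\sqrt d\,G_ix\in\cS_i^\perp\simeq\R^{d'}$. Each matrix $(M_i+G_i)Q_j$ is then a constant matrix plus the rank-one term $d^{-1/2}c\,x^TQ_j$, so its minors are affine in $c$. By the Cauchy-Binet formula, the product $\pi(c)$ of the determinants in \eqref{eq:law} is a sum of squares of polynomials of degree at most $|I_i|=d-d'$.

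Let $\varphi$ be one of these polynomials, and let $\E_0$ denote the standard Gaussian mean. Expand $\varphi$ in Hermite polynomials. The Cauchy-Schwarz inequality and \eqref{eq:mehler} with $s=1/3$ give
\[
\varphi(c)^2\le\E_0[\varphi^2]\sum_{|\alpha|\le d-d'}h_\alpha(c)^2
\le\E_0[\varphi^2]\;3^{d-d'}(9/8)^{d'/2}e^{\norm c^2/4}.
\]
Summing over $\varphi$ gives the same inequality for $\pi$. The density of $c$ thus satisfies
\[
\frac{\pi(c)}{\E_0\pi}\,\phi_1(c)\le3^{d-d'}(3/2)^{d'}\phi_2(c)\le3^d\phi_2(c),
\]
where $\phi_\sigma$ is the density of $\mathcal N(0,\sigma I_{d'})$. Each probability in the statement is therefore at most $3^d$ times its value for $\norm{G_ix}^2=2\chi^2_{d'}/d$. Markov's inequality, applied to $e^{\chi^2_{d'}/4}$ and to $e^{-\chi^2_{d'}/(2\theta^2)}$, bounds these values by $2^{d/2}e^{-d\theta^2/8}$ and $e^{d/4}\theta^{d'}$. Finally, $3\sqrt2<5$ and $3e^{1/4}<4$.
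\end{proof}

\begin{lemma}\label{lem:quotient}
In the setting of Lemma~\ref{lem:law}, let $\X\subset\Z_i^\perp$ be an $\F_i$-measurable subspace, and put $\rho=e^{-20/\gamma}$.
\begin{enumerate}
\item[(a)] If $\dim\X\le sd$ with $s\ge1$, then $\norm{G_iP_\X}\le16\sqrt s$, except with probability at most $e^{-4d}$.
\item[(b)] If $\dim\X\le d-i-\gamma d/2$, then $\norm{G_ix}\ge\rho\norm x$ on $\X$, except with probability at most $2e^{-4d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\F_i$. For (a), apply Lemma~\ref{lem:tails} with $\theta=8\sqrt s$ on a $\frac12$-net. The failure probability is at most $5^{sd}5^de^{-8sd}\le e^{-4d}$.

For (b), let $D=\dim\X$ and take a $(\rho/16)$-net with at most $(33/\rho)^D$ points. If $\norm{G_iP_\X}\le16$ and the lower bound fails, then $\norm{G_ix}\le2\rho$ at some point of the net. This has probability at most
\[
(33/\rho)^D4^d(2\rho)^{d'}\le264^d\rho^{\gamma d/2}\le e^{-4d}.
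\]
Adding the failure probability of (a) with $s=1$ completes the proof.
\end{proof}

\subsection{From queries to search spaces}
The following lemma connects queries with the algorithm.

\begin{lemma}\label{lem:simulation}
Let $m+2\tau\le d$, and fix deterministic numbers $q_1\le\dots\le q_\tau$. Run rKS with these locking decisions, and stop if one of them is not admissible. There is a sequence of $2\tau$ queries with the following properties, almost surely. Whether cycle $t$ is completed is $\F_{2t}$-measurable. If it is completed, then $z_{2t-1},z_{2t}\in\W_t$, and $A_t$, $\Span{u_t}$, the retained space $\V_t=\Span U$ and the locked space $\cL_t$ are $\F_{2t}$-measurable.
\end{lemma}
\begin{proof}
Suppose these objects are known after cycle $t-1$. Then so are
\[
\mathcal Q=\V_{t-1}+\K_{m-k_{t-1}}(A_{t-1},u_{t-1}),\qquad
\W_t=\V_{t-1}+\K_{m+1-k_{t-1}}(A_{t-1},u_{t-1}).
\]
If $\dim\W_t\le m$, the run ends and the remaining queries are skipped. Otherwise we query a basis $Q$ of $\mathcal Q$ together with a vector $a\in\W_t\setminus\mathcal Q$. The sketch is injective on $\W_t$ by Lemma~\ref{lem:law}, so the expansion succeeds and $u_t=\pm z/\norm{\Om z}$. The sign has no effect on $A_t$. The Rayleigh quotient represents the operator on $\mathcal Q$ that applies $A_{t-1}$ and then projects along $u_t$. This operator is now known. Together with $\cL_{t-1}$ and $q_t$, it determines $\V_t$, the admissibility of $q_t$, and $\cL_t$.

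Define the known functional $\ell$ on $\cL_t$ by $A_{t-1}x-\ell(x)u_t\in\cL_t$. The decomposition before the locking step shows that $\ell(x)=\ip{\Om w_t}{\Om x}$. If $\ell=0$, then $A_t=A_{t-1}$ and the second query is skipped. Otherwise we query a basis of $\ker\ell$ together with a vector $a\in\cL_t$ such that $\ell(a)=1$. The answer satisfies $\ip{\Om z}{\Om x}=\ell(x)\norm{\Om z}^2$ on $\cL_t$, so $w_t=z/\norm{\Om z}^2$. It therefore determines $\Om^T\Om w_t$, and hence $A_t$.
\end{proof}

We can now prove the theorem. We group the cycles into epochs of about $\gamma d/2$ products each and show that an epoch increases the distortion by at most a constant factor.

\begin{proof}[Proof of Theorem~\ref{th:distortion}]
There are at most $2^{m+\tau}\le2^d$ sequences $0\le q_1\le\dots\le q_\tau<m$, and every run follows one of them. We fix a sequence, use the queries of Lemma~\ref{lem:simulation}, and take a union bound over sequences below.

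\emph{Step 1: subspaces known in advance.} Divide the cycles into epochs of length $L=\lceil\gamma d/(2p)\rceil$. Their number is
\[
J=\lceil\tau/L\rceil\le\min\{d/2,\ 1+2N/(\gamma d)\}.
\]
Epoch $i$ starts after cycle $t=(i-1)L$. Write $\Z^{(i)}=\Z_{2t}$ and $G^{(i)}=G_{2t}$. For $i\le j\le J$, define the $\F_{2t}$-measurable spaces
\[
\M_{ij}=\V_t+\K_\nu(A_t,u_t),\quad \nu=m+1-k_t+\big((j-i+1)L-1\big)p,\qquad
\X_{ij}=(I-P_{\Z^{(i)}})\M_{ij}.
\]
If the run has ended earlier, both are taken to be $\{0\}$.

By \eqref{eq:decomp}, $A_t$ maps $\V_t+\K_s(A_t,u_t)$ into $\V_t+\K_{s+1}(A_t,u_t)$ for every $s\ge1$. After cycle $t$, the algorithm only forms linear combinations and applies $A$ to vectors on which $A$ and $A_t$ agree. Hence $\M_{ij}$ contains all search spaces of the epochs $i,\dots,j$. Since $(L-1)p<\gamma d/2$ and $t<\tau$,
\[
\dim\M_{ii}\le m+1+\gamma d/2\le d-2t-\gamma d/2,\qquad \dim\M_{ij}\le(j-i+1)d .
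\]

\emph{Step 2: the good event.} By Lemma~\ref{lem:quotient}, except with probability at most $2J^2e^{-4d}$,
\begin{equation}\label{eq:blocks}
\norm{G^{(i)}x}\ge\rho\norm x\ \text{ on }\X_{ii},\qquad
\norm{G^{(i)}x}\le16\sqrt{j-i+1}\,\norm x\ \text{ on }\X_{ij}
\end{equation}
for all $i$ and all $j>i$. Part (a) of that lemma, applied to $G_0=\Om$ with $s=1+N/d$, gives the asserted upper bound on $\K_{N+1}(A,v)$. Over all locking sequences, the failure probability is at most $(2^dd^2/2+1)e^{-4d}\le e^{-d}$.

\emph{Step 3: back substitution.} Let $x$ lie in a search space of epoch $j$. Decompose it orthogonally as $x=x_1+\dots+x_j$, where $x_l\perp\Z^{(l)}$ for all $l$ and $x_l\in\Z^{(l+1)}$ for $l<j$. For $i\le l\le j$, the vector $x_l$ lies in $\Z^{(i)}+\M_{il}$ and is orthogonal to $\Z^{(i)}$, so $x_l\in\X_{il}$. For $l<i$ we have $G^{(i)}x_l=0$. Since $\sqrt{s+1}\le2^s$, the bounds \eqref{eq:blocks} yield
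\[
\norm{\Om x}\ge\norm{G^{(i)}x}\ge\rho\norm{x_i}-16\sum_{l=i+1}^j2^{l-i}\norm{x_l}.
\]
Put $B=128/\rho\le e^{25/\gamma}$. We claim that $\norm{x_i}\le2\rho^{-1}B^{j-i}\norm{\Om x}$ for all $i\le j$. If this holds for all larger indices, then $\sum_{s\ge1}(2/B)^s\le4/B$ gives
\[
\rho\norm{x_i}\le\Big(1+\frac{32}\rho\cdot\frac4B\,B^{j-i}\Big)\norm{\Om x}\le2B^{j-i}\norm{\Om x},
\]
so the claim follows by downward induction. Summing over $i$, we get $\norm x\le4\rho^{-1}B^{j-1}\norm{\Om x}\le B^J\norm{\Om x}$. This implies \eqref{eq:distortion}.
\end{proof}

\section{The backward error of deflation}\label{sec:deflation}
This section merges all locking steps into a single perturbation of $A$. We then bound this perturbation without assuming an embedding.

\subsection{A perturbation defined on the whole space}
The matrix $A_t-A$ contains the factor $\Om$, whose norm grows with $n$. For this reason \eqref{eq:old} bounds only a restriction. Composing with an orthogonal projector removes the difficulty.

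\begin{proposition}\label{prop:E}
Let $\Om$ be any sketch, let $\Y$ be a subspace that contains the columns of $U$ after cycle $t$, and put $E=(A_t-A)P_\Y$. Then
\begin{equation}\label{eq:E}
(A+E)U=UT+u_t(0\;\;\tilde b^T),\qquad
\norm E_F\le\norm{\Om P_\Y}\Big(\sum_{i\le t}\norm{u_i}^2\norm{c_i}^2\Big)^{1/2}.
\end{equation}
\end{proposition}
\begin{proof}
The identity follows from \eqref{eq:decomp} and $P_\Y U=U$. By \eqref{eq:At}, $E=-R\,\Om P_\Y$ with $R=\sum_iu_i(\Om w_i)^T$. The vectors $\Om w_i$ are pairwise orthogonal and have norms $\norm{c_i}$, so $\norm R_F^2=\sum_i\norm{u_i}^2\norm{c_i}^2$.
\end{proof}

\begin{remark}
Suppose that $\Om$ is an $\eps$-embedding for each search space, and take $\Y=\Span U$. Then \eqref{eq:E} gives the bound \eqref{eq:old} with the same constant, on all of $\R^n$ and for any number of locking steps. If $Z$ holds $q$ normalized locked Ritz vectors and the diagonal matrix $D$ holds their Ritz values, then $AZ-ZD=-EZ$. Hence $\norm{AZ-ZD}_F\le q\eta\sqrt{(1+\eps)/(1-\eps)}$, where \cite[Theorem 4.2]{dDG25} has $q^{3/2}$ in place of $q$.
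\end{remark}

\subsection{Bounds without an embedding assumption}
Combining this perturbation with the distortion estimate gives our main result.

\begin{theorem}[Backward error of deflation with a single sketch]\label{th:main}
Let $A\in\R^{n\times n}$ and $v\ne0$ be arbitrary, and let $\Om$ be a Gaussian sketch. Assume $m+2\tau\le(1-\gamma)d$ with $0<\gamma<1$, and put
\[
N=k+\tau p,\qquad \kappa=C_\gamma^{\,1+N/d},\qquad C_\gamma=e^{51/\gamma^2}.
\]
With probability at least $1-e^{-d}$, the following holds for all locking decisions and all cycles $t\le\tau$. There is a matrix $E\in\R^{n\times n}$ such that
\[
(A+E)U=UT+u_t(0\;\;\tilde b^T)\qquad\text{and}\qquad\norm E_F\le\kappa\beta_t .
\]
In particular, $\norm E_F\le\kappa\sqrt{q_t}\,\eta$ for locking at tolerance $\eta$. Moreover:
\begin{itemize}
\item the locked space is invariant under $A+E$;
\item every locked Ritz pair $(\lambda,x)$ satisfies $\norm{Ax-\lambda x}\le\kappa\beta_t\norm x$;
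\item the cycles $t+1,\dots,\tau$ do not change if $A$ is replaced by $A+E$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:E} with $\Y=\K_{N+1}(A,v)$. Each $u_i$ lies in $\W_i$ and satisfies $\norm{\Om u_i}=1$. On the event of Theorem~\ref{th:distortion}, we obtain
\[
\norm E_F\le16\sqrt{1+N/d}\,\exp\Big(\frac{25}\gamma+\frac{50N}{\gamma^2d}\Big)\beta_t\le\kappa\beta_t .
\]
The first $q_t$ columns of the decomposition show that the locked space is invariant. They also give $Ax-\lambda x=-Ex$ for a locked Ritz pair. Finally, a vector $y$ that is multiplied by $A$ in one of the cycles $t+1,\dots,\tau$ lies in $\Y$ and is sketch-orthogonal to $w_1,\dots,w_t$, so $Ey=0$.
\end{proof}

The exponential factor comes only from the norms $\norm{u_i}$, and each of them can be computed in $2n$ operations. A Euclidean residual norm also appears in the stopping test of \cite{GPS26}. Including it in the locking test gives a moderate factor for any number of cycles.

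\begin{corollary}\label{cor:norm}
Let $\Om$ be a Gaussian sketch with $d>m$, let $\tau$ be arbitrary, and let $0<\delta<1$. Suppose that cycle $t$ discards an entry $b_j$ only if $\norm{u_t}\,|b_j|\le\eta$. With probability at least $1-\delta$, for all $t\le\tau$, the perturbation \eqref{eq:E} with $\Y=\K_{N+1}(A,v)$ satisfies
\[
\norm E_F\le\Big(1+\sqrt{\frac{N+1}d}+\sqrt{\frac{2\log(1/\delta)}d}\Big)\sqrt{q_t}\,\eta .
\]
\end{corollary}
\begin{proof}
The sum in \eqref{eq:E} is at most $q_t\eta^2$. The space $\Y$ is deterministic, of dimension $D\le N+1$. The norm of a $d\times D$ standard Gaussian matrix exceeds $\sqrt d+\sqrt D+s$ with probability at most $e^{-s^2/2}$ \cite[Theorem II.13]{DS01}, which bounds $\norm{\Om P_\Y}$.
\end{proof}

\section{Sharpness of the exponential factor}\label{sec:lower}
We construct a problem on which rKS makes no progress while its residual estimate decays geometrically. In this section each cycle keeps the $k$ Ritz values of smallest modulus, and nothing is locked before the last cycle.

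\begin{theorem}[False convergence]\label{th:lower}
Let $k\ge1$, $p\ge2$, $d>m$ and $0<\delta<1$, and let $\tau\ge2$ be even. There are a diagonal positive definite matrix $A$ of order $k+1+\tau p/2$ and a vector $v$ for which rKS with a Gaussian sketch behaves as follows, with probability at least $1-\delta$.
\begin{itemize}
\item All $\tau$ cycles are completed. For each $t\le\tau$, every $E$ that makes the retained space of cycle $t$ invariant under $A+E$ has $\norm E\ge1$.
\item After the contraction of cycle $\tau$,
\[
\norm b\le\eta_*\coloneqq\frac3{\sqrt\delta}\exp\Big(-\frac{(p-1)\tau}{4d}\Big).
\]
\end{itemize}
\end{theorem}

Thus all $k$ vectors can be locked at tolerance $\eta_*$, with $\beta_\tau\le\eta_*$, although the backward error is at least $1$. Take $\delta=1/2$ and note that $(p-1)\tau/(4d)\ge N/(8d)-1/8$. It follows that Theorem~\ref{th:main} is false for any $\kappa<\frac15e^{N/(8d)}$. The case $p=1$ needs no example, since the hypothesis of Theorem~\ref{th:main} then gives $N<d$.

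The construction makes each pair of cycles remove from the sketched residual its component in a fresh random subspace. The sketched residual then decays as in a randomized block projection method for linear systems \cite{GR15}.

\subsection{A polynomial description of the cycles}
We use the interpretation of restarting as polynomial filtering \cite{Sor92,dDG24}. Starting from $\psi_0(\zeta)=1$ and $\omega_0(\zeta)=\zeta^k$, we define polynomials $\psi_t$ and $\omega_t$ and set
\[
x_t=\psi_t(A)v,\qquad X_t=(x_t\;\,Ax_t\;\cdots\;A^{k-1}x_t),\qquad r_t=\omega_t(A)x_t .
\]
Suppose that $\Om(x_t\;\cdots\;A^mx_t)$ has rank $m+1$. Then, up to scaling, there is a unique polynomial $\chi$ of degree $m$ such that $\chi(A)x_t$ is sketch-orthogonal to $\K_m(A,x_t)$. We call cycle $t+1$ \emph{regular} if this rank condition holds and $k$ roots of $\chi$ are strictly smaller in modulus than the other $p$. In that case, let $\omega_{t+1}$ be the monic polynomial with the small roots. Let $\phi$ be the polynomial with the large roots and $\phi(0)=1$, and put $\psi_{t+1}=\phi\psi_t$.

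Identify $\K_m(A,x_t)$ with the polynomials of degree less than $m$. The Rayleigh quotient then acts as multiplication by $\zeta$ modulo $\chi$. So the Ritz values are the roots of $\chi$, the retained space is $\V_{t+1}=\Span{X_{t+1}}$, and $u_{t+1}=\pm r_{t+1}/\norm{\Om r_{t+1}}$.

The columns of $AX_t-r_te_k^T$ lie in $\V_t$. Consequently,
\begin{equation}\label{eq:trueest}
\norm{(I-P_{\V_t})AP_{\V_t}}=\dist(r_t,\V_t)\,\norm{e_k^TX_t^\dagger},\qquad
\norm b=\norm{\Om r_t}\,\norm{e_k^T(\Om X_t)^\dagger}.
\end{equation}
For the second identity, write $X_t=UR$. Then $b^T=\pm\norm{\Om r_t}\,e_k^TR^{-1}$ and $(\Om X_t)^\dagger=R^{-1}(\Om U)^T$. The first quantity in \eqref{eq:trueest} is a lower bound for $\norm E$ whenever $\V_t$ is invariant under $A+E$.

The polynomials $\psi_t$ and $\omega_t$ depend only on the vectors $\Om A^jv$ with $j\le k+tp$. Regularity of the first $t$ cycles is an open condition on these vectors. Where it holds, $\psi_t$ and $\omega_t$ depend continuously on them, and $\psi_t\omega_t$ has degree exactly $k+tp$.

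\subsection{Two cycles that act as a projection}
Let $A$ be diagonal of order $n$, let $v\in\R^n$, and fix $t\ge0$. Put $D=k+tp$. For $\Lambda>1$ and $\mu_j=\Lambda^{p+1-j}$, we extend the problem by $p$ coordinates:
\begin{equation}\label{eq:extension}
A^\Lambda=A\oplus\diag(\mu_1,\dots,\mu_p),\qquad
v^\Lambda=v+\Lambda^{-1/2}\sum_{j=1}^p\mu_j^{-D}f_j .
\end{equation}
Here $f_1,\dots,f_p$ are the new coordinate vectors, and the original problem uses the first $n$ columns of $\Om\in\R^{d\times(n+p)}$. Let $\hat y$ be the result of sketch-orthogonalizing $y$ against $\Span{X_t,f_1,\dots,f_{p-1}}$, and define
\begin{equation}\label{eq:Phi}
\Phi(y)=\hat y-\frac{\norm{\Om\hat y}^2}{\ip{\Om\hat y}{\Om\hat f_p}}\,\hat f_p .
\end{equation}
When the denominator is nonzero, this is the unique vector on the line $\hat y+\R\hat f_p$ that is sketch-orthogonal to $y$.

\begin{lemma}\label{lem:stage}
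Let $d>m$. Consider the sketches for which the first $t$ cycles of $(A,v)$ are regular and $\Om(X_t\;r_t)$ has rank $k+1$. For almost every such sketch, the first $t+2$ cycles of $(A^\Lambda,v^\Lambda)$ are regular for all large $\Lambda$. As $\Lambda\to\infty$, we have $(X_i^\Lambda,r_i^\Lambda)\to(X_i,r_i)$ for $i\le t$, and
\[
(X^\Lambda_{t+1},r^\Lambda_{t+1})\to(X_t,\Phi(r_t)),\qquad
(X^\Lambda_{t+2},r^\Lambda_{t+2})\to(X_t,\hat r_t).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: generic position.} Fix the first $n$ columns of $\Om$. For almost every choice of the new columns, the vector $r=r_t$ satisfies
\begin{equation}\label{eq:generic}
\operatorname{rank}\Om(X_t\;r\;f_1\cdots f_p)=m+1,\qquad \ip{\Om\hat r}{\Om\hat f_p}\ne0 .
\end{equation}
Then $f_p^T\Phi(r_t)\ne0$ by \eqref{eq:Phi}. For $j<p$, replacing the column $\Om f_p$ by $\Om f_p+s\,\Om f_j$ changes $f_j^T\Phi(r_t)$ by $-s\,f_p^T\Phi(r_t)$. Hence $f_j^T\Phi(r_t)$ is a nonzero rational function of the new columns, and we may assume that it does not vanish for any $j$.

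\emph{Step 2: the first $t$ cycles.} For $i\le D$ we have $(A^\Lambda)^iv^\Lambda\to A^iv$. So the first $t$ cycles are regular for large $\Lambda$, and their polynomials and vectors converge to those of $(A,v)$. Furthermore,
\[
\Lambda^{1/2}f_j^Tr_t^\Lambda=\mu_j^{-D}(\psi_t^\Lambda\omega_t^\Lambda)(\mu_j)
\]
tends to the leading coefficient of $\psi_t\omega_t$, which is nonzero.

\emph{Step 3: one further cycle.} Consider a cycle that starts from data $x^\Lambda,X^\Lambda,\omega^\Lambda,r^\Lambda$ with the following properties: $X^\Lambda\to X_t$, the polynomials $\omega^\Lambda$ converge, $r^\Lambda$ tends to a vector $r$ satisfying \eqref{eq:generic}, and $\sigma_j\coloneqq f_j^Tr^\Lambda$ satisfies $\Lambda|\sigma_j|\to\infty$ for each $j$. We show that the cycle is regular for large $\Lambda$, and that for its output $x',X',\omega',r'$ the polynomials $\omega'$ converge, $X'\to X_t$ and $r'\to\Phi(r)$.

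The polynomial
\[
L_j(\zeta)=\frac\zeta{\mu_j}\prod_{i<j}\frac{1-\zeta/\mu_i}{1-\mu_j/\mu_i}
\]
has degree $j$, and its coefficients are $O(1/\Lambda)$. It equals $1$ at $\mu_j$ and $0$ at $\mu_i$ for $i<j$. At all other eigenvalues of $A^\Lambda$ it is $O(1/\Lambda)$. Therefore
\[
y_j\coloneqq\sigma_j^{-1}L_j(A^\Lambda)r^\Lambda\to f_j .
\]
By their degrees, $X^\Lambda,r^\Lambda,y_1,\dots,y_{p-1}$ span $\K_m(A^\Lambda,x^\Lambda)$, and together with $y_p$ they span $\K_{m+1}(A^\Lambda,x^\Lambda)$. The rank condition for regularity now follows from \eqref{eq:generic}.

Require $r^\Lambda+X^\Lambda g+\sum_j\alpha_jy_j$ to be sketch-orthogonal to $X^\Lambda,r^\Lambda,y_1,\dots,y_{p-1}$. This is a square linear system for $(g,\alpha)$. By \eqref{eq:generic}, its limit has a unique solution, which gives the vector $\Phi(r)$ and has $\alpha_p\ne0$. Hence $(g,\alpha)$ converges. We may take
\[
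\chi(\zeta)=\omega^\Lambda(\zeta)\Big(1+\sum_{j=1}^p\frac{\alpha_j}{\sigma_j}L_j(\zeta)\Big)+\sum_{i=1}^kg_i\zeta^{i-1},
\qquad\text{so that}\qquad \chi(A^\Lambda)x^\Lambda\to\Phi(r).
\]
The coefficients of $L_j/\sigma_j$ tend to zero, so $\chi$ tends to a monic polynomial of degree $k$. By Hurwitz's theorem, $k$ roots of $\chi$ converge and the other $p$ tend to infinity. The cycle is thus regular, $\omega'$ tends to the limit of $\chi$, and $\phi\to1$. The scalar $\chi/(\omega'\phi)$ then tends to $1$, which gives $r'\to\Phi(r)$.

Since $\phi\to1$ and $A$ is fixed, the first $n$ rows of $X'=\phi(A^\Lambda)X^\Lambda$ tend to those of $X_t$. The remaining entries are
\[
f_j^T(A^\Lambda)^ix'=\frac{\mu_j^i}{\omega'(\mu_j)}\,f_j^Tr'\to0,\qquad 0\le i<k .
\]
Hence $X'\to X_t$.

\emph{Step 4: conclusion.} By Steps 1 and 2, Step 3 applies to cycle $t+1$ with $r=r_t$. It also applies to cycle $t+2$ with $r=\Phi(r_t)$. Indeed, the new coordinates of this vector are nonzero by Step 1, the rank in \eqref{eq:generic} is unchanged, and
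\[
\ip{\Om\Phi(r_t)}{\Om\hat f_p}
=\frac{\ip{\Om\hat r_t}{\Om\hat f_p}^2-\norm{\Om\hat r_t}^2\norm{\Om\hat f_p}^2}{\ip{\Om\hat r_t}{\Om\hat f_p}}\ne0
\]
by the strict Cauchy-Schwarz inequality. Finally, $\hat r_t$ lies on the line $\Phi(r_t)+\R\hat f_p$ and is sketch-orthogonal to $\Phi(r_t)$. Therefore $\Phi(\Phi(r_t))=\hat r_t$.
\end{proof}

\subsection{Repeating the construction}
It remains to apply the extension $\tau/2$ times, with parameters that do not depend on the sketch.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Start from the matrix $\alpha\diag(1,\dots,k+1)$ and the vector $(1,\dots,1)^T$. Then $(X_0\;r_0)$ is a nonsingular Vandermonde matrix. Put $\V_0=\Span{X_0}$ and $h=\dist(r_0,\V_0)$. The quantity $h\norm{e_k^TX_0^\dagger}$ is proportional to $\alpha$, and we choose $\alpha>0$ so that it equals $2$.

\emph{Step 1: the limiting process.} Append $\tau/2$ groups of $p$ coordinates. Put $r_0^*=r_0$ and
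\[
r^*_{2s-1}=\Phi(r^*_{2s-2}),\qquad r^*_{2s}=\widehat{r^*_{2s-2}},\qquad s=1,\dots,\tau/2,
\]
where the hat and $\Phi$ are formed with $X_0$ and the $s$-th group. By induction on $s$, \eqref{eq:generic} holds almost surely for $X_0$ and $r^*_{2s-2}$, so these vectors are well defined. Each $r_t^*-r_0$ lies in the sum of $\V_0$ and the span of the appended coordinates. Hence
\begin{equation}\label{eq:stagnation}
\dist(r_t^*,\V_0)\,\norm{e_k^TX_0^\dagger}\ge2\qquad\text{for all }t\le\tau .
\end{equation}

Condition on $\Om X_0$ and work in $(\Om\V_0)^\perp$, which has dimension $d-k$. The component of $\Om r_0$ in this space has mean squared norm $h^2(d-k)/d$. Each group removes the projection on an independent, uniformly distributed subspace of dimension $p-1$. Therefore
\[
\E\big[\norm{\Om r_\tau^*}^2\mid\Om X_0\big]=h^2\,\frac{d-k}d\Big(1-\frac{p-1}{d-k}\Big)^{\tau/2}.
\]
For a matrix $X$ of rank $k$, the number $\norm{e_k^TX^\dagger}$ is the reciprocal of the distance from its last column to the span of the others. So $\norm{e_k^T(\Om X_0)^\dagger}^2$ has the law of $d\norm{e_k^TX_0^\dagger}^2/\chi^2_{d-k+1}$. Since $d-k\ge3$, the variable $b_*=\norm{\Om r_\tau^*}\norm{e_k^T(\Om X_0)^\dagger}$ satisfies
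\[
\E b_*^2=4\,\frac{d-k}{d-k-1}\Big(1-\frac{p-1}{d-k}\Big)^{\tau/2}\le6e^{-(p-1)\tau/(2d)}.
\]
Markov's inequality gives
\begin{equation}\label{eq:markov}
\Prob\big(b_*^2\ge\tfrac89\eta_*^2\big)\le\tfrac34\delta .
\end{equation}

\emph{Step 2: approximation by deterministic problems.} We claim that for each $s\le\tau/2$ there is a sequence of deterministic problems $(A,v)$, with $A$ positive diagonal of order $k+1+sp$, along which two things hold. The first $2s$ cycles are regular with probability tending to one, and $(X_t,r_t)\to(X_0,r_t^*)$ in probability for all $t\le2s$.

For $s=0$ take the constant sequence. Given the sequence for $s-1$, extend its $l$-th member by \eqref{eq:extension} with $t=2s-2$. The hypotheses of Lemma~\ref{lem:stage} hold with probability tending to one as $l\to\infty$. Almost sure convergence implies convergence in probability, so we can choose a deterministic $\Lambda_l$ with the following property. Where those hypotheses hold, and outside an event of probability at most $1/l$, the first $2s$ extended cycles are regular and their data are within $1/l$ of the limits in the lemma. For almost every $\Om$, the maps $(X,r)\mapsto\Phi(r)$ and $(X,r)\mapsto\hat r$ are continuous at $(X_0,r^*_{2s-2})$. This proves the claim for $s$.

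Now take $s=\tau/2$. Along the sequence, the two quantities in \eqref{eq:trueest} converge in probability. The first tends to the left-hand side of \eqref{eq:stagnation} for each $t$, and the second tends to $b_*$ for $t=\tau$. By \eqref{eq:stagnation} and \eqref{eq:markov}, every sufficiently late member of the sequence has the stated properties.
\end{proof}

\begin{remark}
The eigenvalues and the starting vector of this example are very strongly graded, and we give no bound on $\norm A$. The example shows that no subexponential factor holds for all matrices. It does not show that false convergence occurs at tolerances attainable in double precision.
\end{remark}

\section{Conclusion}
We have bounded the backward error of deflation in rKS without assuming that the sketch embeds the spaces that the method generates. With one Gaussian sketch and $m+2\tau\le(1-\gamma)d$, the worst-case ratio between the backward error and the discarded residual estimates grows exponentially in $N/d$, and no faster. A bounded ratio for all matrices therefore requires a sketch size proportional to the total number of products. Computing one Euclidean norm per cycle reduces the ratio to $O(\sqrt{1+N/d})$ for any number of cycles.

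Several questions remain. The constant $C_\gamma$ is large and has not been optimized. We do not know whether Theorem~\ref{th:main} extends to $\tau\gg d$, and its proof does not apply to the sparse sign sketches used in \cite{dDG25}. It would also be useful to know whether a smaller factor holds when $\norm A/\eta$ is moderate, and how rounding errors affect the bounds.

\end{document}
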